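# Approximation schemes for 0–1 knapsack and covering problems with many constraints: Non-negative matrices of bounded branch-width

Claude

*Autonomous unpublished manuscript*

The 0–1 knapsack problem with arbitrarily many constraints is shown to have a polynomial approximation scheme whenever its non-negative constraint matrix has bounded branch-width $w$. The scheme is deterministic, violates no constraint and allows coefficients of any size. The exponent of its running time is $O(w/\epsilon)$, where $w$ never exceeds the number of constraints.

The corresponding 0–1 covering problem is given a scheme with exponent $O(w^2/\epsilon)$.

## 1. Introduction

We study the following problem:

$$\text{Maximise}\quad z=\sum_{j=1}^n c_jx_j, \tag{1.1a}$$

$$\text{subject to}\quad \sum_{j=1}^n a_{ij}x_j\le b_i,\quad i=1,\dots,m, \tag{1.1b}$$

$$x_j\in\{0,1\},\quad j=1,\dots,n. \tag{1.1c}$$

The data are integers written in binary, with $a_{ij},b_i\ge0$, $c_j>0$ and $A=(a_{ij})\ne0$. The number $m$ is *part of the input*. We write $L$ for the input length and put $\nu=m+n$.

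Let $z^*$ be the optimum and let $0<\epsilon<1$. A feasible solution of value $\hat z$ is an *$\epsilon$-approximation* if

$$z^*-\hat z\le\epsilon z^*. \tag{1.2}$$

Frieze and Clarke [10] showed how to find one in polynomial time when $m$ and $\epsilon$ are fixed. Some restriction is needed unless P = NP, because (1.1) contains the maximum independent set problem. We shall see that it is enough to fix a parameter which can be far smaller than $m$.

Let $M$ and $N$ be the sets of rows and columns of $A$, regarded as disjoint. For $X\subseteq M\cup N$ put

$$\lambda(X)=\operatorname{rank}A[M\setminus X,\,N\cap X]+\operatorname{rank}A[M\cap X,\,N\setminus X]. \tag{1.3}$$

This is the connectivity function of the column matroid of $[I\ A]$ over the rationals, so it is symmetric and submodular. A *layout* is a tree with all degrees 1 or 3 whose leaves are the elements of $M\cup N$. Its *width* is the largest value of $\lambda(X)$, where $X$ is the set of leaves on one side of an edge. The *branch-width* $w(A)$ is the least width of a layout. (Some authors add 1.)

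Here are four examples.

(a) We always have $w(A)\le\operatorname{rank}A\le m$. To see this, take a layout in which some edge separates $M$ from $N$.

(b) Let item $j$ use a vector $v_j\ge0$ of $d$ resources, and impose $\sum_{j\in P}v_jx_j\le b_P$ for every set $P$ of a laminar family. Build a layout along the family, attaching the rows of $P$ just above its columns. This shows that $w(A)\le d$. The sets $P=\{1,\dots,t\}$, $t=1,\dots,n$, give the multi-period problem with $d$ cumulative budgets, whose matrix can be dense and of rank $n$.

(c) If $a_{ij}=|p_i-q_j|$ for points $p_i,q_j$ on a line, then laying out the points in order gives $w(A)\le4$.

(d) If the bipartite graph of non-zero entries has tree-width $\tau$, then $w(A)\le\tau+1$. The reason is that the rows and columns in a separator cover the non-zero entries of both submatrices in (1.3).

There are two results. In Section 2 we find an $\epsilon$-approximation to (1.1) deterministically in time

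$$\nu^{O(w(A)/\epsilon)}L^{O(1)}. \tag{1.4}$$

In Section 3 we treat the 0–1 covering problem with a non-negative matrix, and come within a factor $1+\epsilon$ of its optimum in time $\nu^{O(w(A)^2/\epsilon)}L^{O(1)}$. All implied constants are absolute, and no layout need be supplied.

### Previous work

The first schemes for fixed $m$ are those of Chandra, Hirschberg and Wong [6] (for unbounded variables), Oguz and Magazine [15], and Frieze and Clarke [10], who also note the extension to covering. Caprara, Kellerer, Pferschy and Pisinger [5] reduced the time to $O(n^{\lceil m/\epsilon\rceil-m})$. Bringmann, Kulik and Węgrzycki [3] recently obtained $n^{(m-1)/(2\epsilon)+O(m)}$, together with a reduction to $k$-SUM.

None of these bounds is polynomial when $m$ grows. The gain in (1.4) is that $m$ leaves the exponent. When $w(A)$ is comparable with $m$ we claim no gain in speed. By a theorem of Kulik and Shachnai [14], the exponent must depend on $\epsilon$ even for $w(A)\le2$, unless FPT = W[1].

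For non-negative matrices of bounded branch-width, Cunningham and Geelen [9] gave an exact dynamic programme, which is only pseudo-polynomial. Brinkop et al. [4] approximate structured integer programs while allowing small violations of the constraints. The multi-period problem with a single resource has fully polynomial schemes; see [11].

Closest in spirit is the scheme of Ahmadian and Friggstad [1]. There each column has at most two non-zero entries, and the graph so defined on the rows excludes a fixed minor. They thin out an optimal solution until each constraint has only a few large items. In our setting a column may matter in any number of rows, and the main task is to thin out a solution for all edges of a layout at once. We know of no earlier scheme for bounded branch-width, or even for example (b) with $d=2$.

Several tools are borrowed. Discarding items to make room for rounding occurs in [1, 3], and passing partial sums along a layout occurs in [9]. Bases of maximum volume are the barycentric spanners of [2]. Inequality (2.6) is an instance of the sampling lemma of Gärtner and Welzl [12], and our use of several rounds of sampling was suggested by Varadarajan's method [17]. Balanced layouts appear in [8], and the description of many cost classes by $O(\log n)$ bits in total goes back to [7].

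## 2. An approximation scheme

Fix a layout $T$ of width at most $w$, where $w$ is an integer with $1\le w\le m$. Choose a row leaf as its root.

An *arc* is an edge of $T$ with a direction. For an arc $e$, let $N_e$ be the set of columns on its tail side and $M_e$ the set of rows on its head side. Let $\nu_e$ be the number of leaves on its tail side. For $j\in N_e$ let $a_j^e$ be column $j$ restricted to $M_e$. For $S\subseteq N$ write

$$a^e(S)=\sum_{j\in S\cap N_e}a^e_j,\qquad c(S)=\sum_{j\in S}c_j .$$

Let $r_e$ be the rank of $A[M_e,N_e]$. The ranks of two opposite arcs sum to at most $w$.

We write $f\preceq e$ if some directed path begins with $f$ and ends with $e$, allowing $f=e$. In that case $N_f\subseteq N_e$ and $M_f\supseteq M_e$. If the tail of $e$ is not a leaf, the two arcs entering it along the other edges are the *predecessors* of $e$.

The algorithm chooses for each arc an upper estimate of the load which the columns $N_e$ place on the rows $M_e$. Given a family $\mathcal F_e$ of subsets of $N_e$, let $Y_e$ be the list of all vectors

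$$a^e(F)+\frac1\nu\sum_{l\in B}h_la_l^e, \tag{2.1}$$

where $F\in\mathcal F_e$, $B\subseteq N_e$, $|B|\le w$, and the $h_l$ are integers with $|h_l|\le2\nu^4$. Thus $|Y_e|\le|\mathcal F_e|\,\nu^{O(w)}$. An arc leaving a row leaf has only the zero vector in its list.

A vector $x\in\{0,1\}^n$, together with a choice of $y_e\in Y_e$ for every arc, is *admissible* if

$$y_e\ge x_ja_j^e\quad\text{when } e \text{ leaves column } j, \tag{2.2a}$$

$$y_e\ge y_f|_{M_e}+y_g|_{M_e}\quad\text{when } e \text{ has predecessors } f,g, \tag{2.2b}$$

$$y_e\le b_i\quad\text{when } e \text{ enters row } i. \tag{2.2c}$$

Put $K(\delta)=\lceil288w/\delta\rceil$. The algorithm is as follows.

**begin**
  find a layout of width $w=w(A)$;
  **for** each arc $e$ **do**
    **begin**
    $\mathcal F_e:=\{F\subseteq N_e:|F|\le K(\epsilon)\}$;
    form the list $Y_e$ by (2.1)
    **end**;
  find an admissible pair $(\hat x,y)$ maximising $\sum_jc_j\hat x_j$;
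  output $\hat x$
**end**

**Theorem 2.1.** *For every instance of (1.1) and every $0<\epsilon<1$, the output $\hat x$ is an $\epsilon$-approximation. It can be computed deterministically in time $\nu^{O(w(A)/\epsilon)}L^{O(1)}$.*

The proof uses two lemmas and the following notion. A set $D\subseteq N$ *absorbs* a column $j\in N_e$ *at $e$* if

$$a_j^e=\sum_{l\in D\cap N_e}\alpha_la^e_l\quad\text{for some real }\alpha_l\text{ with }\sum_l|\alpha_l|\le w .$$

It *weakly absorbs* $j$ at $e$ if the same holds with $w^2$ in place of $w$.

For $J\subseteq N$, consider the subsets of $J\cap N_e$ whose vectors $a_l^e$ form a basis of the span of $\{a^e_j:j\in J\cap N_e\}$. Let $B(e,J)$ be one with the largest Gram determinant, ties being broken lexicographically. By Cramer's rule, each $a_j^e$ with $j\in J\cap N_e$ has all its coordinates in $[-1,1]$ with respect to this basis. We therefore have the first of the following properties. The other two are immediate from the definition.

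(P1) $B(e,J)$ has at most $r_e$ members, and it absorbs at $e$ every column of $J\cap N_e$.

(P2) If $D$ absorbs $j$ at $f$, and $D\subseteq D'$ and $f\preceq e$, then $D'$ absorbs $j$ at $e$.

(P3) If $B\subseteq N_e$ absorbs $j$ at $e$, and $D$ absorbs every member of $B$ at $e$, then $D$ weakly absorbs $j$ at $e$.

Given $D$, we say that $F\subseteq N_e$ *matches $S$ at $e$* if $D$ weakly absorbs at $e$ every column in the symmetric difference of $F$ and $S\cap N_e$.

**Lemma 2.1.** *Let $S,D\subseteq N$, and suppose that some member of $\mathcal F_e$ matches $S$ at $e$. Then for every $\theta\in[-1,1]$ there is $y\in Y_e$ with*

$$a^e(S)+\theta\,a^e(D)\le y\le a^e(S)+(\theta+1/\nu)\,a^e(D). \tag{2.3}$$

**Proof.** Let $F$ be the matching set and let $B=B(e,D)$. With respect to $B$, a column of $D\cap N_e$ has coordinates of absolute value at most 1. A weakly absorbed column therefore has coordinates of absolute value at most $w^2$. Hence

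$$a^e(S)+\theta a^e(D)=a^e(F)+\sum_{l\in B}\mu_la_l^e,\qquad|\mu_l|\le nw^2+n\le2\nu^3 .$$

Take $h_l=\lceil\nu\mu_l\rceil$ in (2.1). Since $A\ge0$ and $B\subseteq D$, this rounding adds a vector lying between $0$ and $a^e(D)/\nu$. □

**Lemma 2.2.** *Let $S$ be a multiset of columns and let $0<\delta\le1$. There is a set $D$ of columns occurring in $S$, with $c(D)\le\delta c(S)$, such that for every arc $e$ at most $K(\delta)$ members of $S$ lie in $N_e$ and are not absorbed by $D$ at $e$. Both $c(S)$ and this count include multiplicities.*

The bound is independent of the size of $T$. We prove this lemma after the theorem.

**Proof of Theorem 2.1.** Let $(x,y)$ be admissible. Induction on $\nu_e$, using (2.2a) and (2.2b), gives $y_e\ge\sum_{j\in N_e}x_ja_j^e$. An arc entering row $i$ has $N_e=N$ and $M_e=\{i\}$. So (2.2c) shows that $x$ is feasible.

Now let $S$ be the support of an optimal solution, and take $D\subseteq S$ from Lemma 2.2 with $\delta=\epsilon$. For each $e$, the unabsorbed members of $S\cap N_e$ form a set in $\mathcal F_e$ which matches $S$. Lemma 2.1 provides $y_e\in Y_e$ with

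$$a^e(S\setminus D)+\frac{\nu_e}{\nu}a^e(D)\le y_e\le a^e(S\setminus D)+\frac{\nu_e+1}{\nu}a^e(D). \tag{2.4}$$

Let $x$ be the indicator vector of $S\setminus D$. The lower bound in (2.4) gives (2.2a).

If $f,g$ are the predecessors of $e$, then $N_e$ is the disjoint union of $N_f$ and $N_g$, and both $\nu_f+1$ and $\nu_g+1$ are at most $\nu_e$. On $M_e$, the upper bounds for $y_f$ and $y_g$ thus add up to at most the lower bound for $y_e$. This is (2.2b).

If $e$ enters row $i$, then $\nu_e+1=\nu$, and so $y_e\le a^e(S)\le b_i$.

Thus $(x,y)$ is admissible, and $\hat z\ge c(S\setminus D)\ge(1-\epsilon)z^*$.

It remains to bound the time. Consider a symmetric submodular integer-valued function on the subsets of a $\nu$-element set, vanishing on the empty set. The algorithm of Oum and Seymour [16] finds a layout of width at most $k$ for it, if there is one, using $\nu^{O(k)}$ steps and evaluations (see also [13]). We apply it to $\lambda$ for $k=1,2,\dots$ until it succeeds. Each evaluation takes time $L^{O(1)}$.

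The best admissible pair is found by dynamic programming. The *state* of an edge is the pair of vectors chosen for its two arcs. Each condition in (2.2) involves only the edges at one vertex, together with $x_j$ if that vertex is column $j$. Working towards the root, we record for each edge and state the greatest profit attainable below the edge, subject to the conditions at all vertices below it. At an internal vertex we try all triples of states, and at the root we impose (2.2c).

After multiplication by $\nu$, all entries are integers of $O(L)$ bits. For any listed families $\mathcal F_e$, the time is therefore

$$\Bigl(\max_e|\mathcal F_e|\Bigr)^{6}\,\nu^{O(w)}L^{O(1)}. \tag{2.5}$$

Here $|\mathcal F_e|\le(n+1)^{K(\epsilon)}$, which gives (1.4). □

### Choosing the discarded columns

**Proof of Lemma 2.2.** We may assume that $S$ is a set. Indeed, a column leaf can be replaced by a binary tree of copies of that column. The new edges have $\lambda\le1$, and the old edges keep their values. Identifying the copies afterwards increases neither $c(D)$ nor any sum $\sum|\alpha_l|$.

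We first analyse one round of sampling. Let $0<p\le1$ be such that $k=12w/p$ is an integer. Put each member of $S$ into $D$ independently with probability $p$. Let $U_e$ consist of the members of $S\cap N_e$ which $D$ does not absorb at $e$. We shall show that

$$\mathbb E|U_e|\le r_e/p. \tag{2.6}$$

Some of the sets $U_e$ may still be large. Fix an ordering $j_1,j_2,\dots$ of $S$ by non-increasing $c_j$. Call $j$ *deferred* if, for some arc $e$, it belongs to $U_e$ but is not among the first $3k$ members of $U_e$. Let $S'$ be the set of deferred columns. By definition,

$$|U_e\setminus S'|\le3k\quad\text{for every } e. \tag{2.7}$$

We shall also show that

$$\mathbb E\,c(S')\le c(S)/4. \tag{2.8}$$

Assume (2.6) and (2.8) for the moment. Let $q$ be the power of 2 with $2/\delta\le q<4/\delta$, and put $S^{(0)}=S$. For $i=0,1,\dots,\log_2q$, apply one round to $S^{(i)}$ with $p=2^i/q$. Call the sample $D^{(i)}$ and the deferred set $S^{(i+1)}$. The last round has $p=1$ and defers nothing.

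For $D=\bigcup_iD^{(i)}$, inequality (2.8) gives

$$\mathbb E\,c(D)\le\sum_i\frac{2^i}{q}\,4^{-i}c(S)\le\delta c(S).$$

Fix an outcome with $c(D)\le\delta c(S)$. Suppose that $j\in S\cap N_e$ is not absorbed by $D$ at $e$, and let $i$ be the last round with $j\in S^{(i)}$. In that round $j$ is not deferred, and by (P2) it is not absorbed by $D^{(i)}$ at $e$. By (2.7), the number of such columns is at most

$$\sum_i36wq\,2^{-i}\le72wq\le K(\delta),$$

as required.

*Proof of (2.6).* For $j\in S\cap N_e$, let $E_j$ be the event that $D\setminus\{j\}$ does not absorb $j$ at $e$. This event is independent of whether $j\in D$, and it occurs whenever $j\in U_e$. If $j\in D$ and $E_j$ occurs, then $j\in B(e,D)$ by (P1) and (P2). Hence

$$p\,\mathbb E|U_e|\le p\sum_j\Pr(E_j)=\sum_j\Pr(j\in D\text{ and }E_j)\le r_e .$$

*Proof of (2.8).* Fix $t$ and let $S_t=\{j_1,\dots,j_t\}$. We cut at most $t/k$ edges of $T$ so that each component contains at most $2k$ members of $S_t$. To do so, repeatedly choose a lowest non-root vertex whose remaining subtree contains at least $k$ members of $S_t$, and detach that subtree. Each detached subtree contains between $k$ and $2k$ members, and fewer than $k$ stay with the root. The cuts do not depend on $D$.

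Let $Z=\sum_f|U_f|$, summed over both arcs of every cut edge. By (2.6),

$$\mathbb EZ\le(t/k)(w/p)=t/12 .$$

Call a component *crowded* if the sum of $|U_f|$ over the cut arcs entering it exceeds $k$. There are at most $Z/k$ crowded components, and they contain at most $2Z$ members of $S_t$. At most $Z$ further members of $S_t$ belong to $U_f$ for some cut arc $f$.

We claim that no other $j\in S_t$ is deferred. Let $Q$ be the component of such a $j$, and suppose that $j\in U_e$. By (P2),

$$U_e\cap N_f\subseteq U_f\quad\text{whenever } f\preceq e. \tag{2.9}$$

So no arc on the path from $j$ up to and including $e$ is cut, and $e$ lies in $Q$. By (2.9) again, each member of $U_e\cap S_t$ either lies in $Q$ or belongs to $U_f$ for a cut arc $f$ entering $Q$. As $Q$ is not crowded, $|U_e\cap S_t|\le2k+k$. Thus $j$ is among the first $3k$ members of $U_e$, which proves the claim.

It follows that $\mathbb E|S'\cap S_t|\le3\,\mathbb EZ\le t/4$ for every $t$. With the convention $c_{j_{|S|+1}}=0$, summation by parts gives

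$$\mathbb E\,c(S')=\sum_t(c_{j_t}-c_{j_{t+1}})\,\mathbb E|S'\cap S_t|\le\frac14\sum_t(c_{j_t}-c_{j_{t+1}})\,t=\frac{c(S)}4 .\qquad\square$$

Theorem 2.1 extends to integer variables $0\le x_j\le u_j$, with $u_j$ written in binary. Replace column $j$ and its profit by their multiples by $1,2,\dots,2^{h-1}$ and, if it is positive, by $u_j-2^h+1$, where $h=\lfloor\log_2(u_j+1)\rfloor$. As with the copies above, the branch-width does not increase. The time becomes $L^{O(w(A)/\epsilon)}$.

## 3. Covering problems

Under the same assumptions on the data, we now consider

$$\text{minimise}\quad\sum_{j=1}^nc_jx_j\quad\text{subject to}\quad Ax\ge b,\quad x\in\{0,1\}^n. \tag{3.1}$$

Room for rounding must now be made by adding columns. These have to come from outside the optimal solution, and the columns outside it may cost far too much for Lemma 2.2 to be applied to all of them. We shall apply it to a selection, called guards. We also need a layout with short paths.

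**Lemma 3.1** (cf. [8]). *A layout of width $w_0$ can be converted in polynomial time into one of width at most $3w_0$ in which every path has $O(\log\nu)$ edges.*

**Proof.** Call a subtree a *piece* if at most three edges leave it. The set of leaves of the layout that lie in a piece has $\lambda\le3w_0$, by symmetry and submodularity. Starting with the whole tree, we split pieces by deleting one edge at a time until only single vertices remain.

If at most two edges leave a piece, we delete an edge which has at most three quarters of the vertices of the piece on either side. Such an edge exists because all degrees are at most 3.

If three edges leave a piece, let $v$ be the vertex from which they lie in three different directions. We delete in turn the edges of the piece at $v$. All the intermediate parts are pieces, and at the end every part except $\{v\}$ has at most two edges leaving it.

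The binary tree recording these splits has depth $O(\log\nu)$. Take its minimal subtree containing the original leaves, and suppress the vertices of degree 2. Every edge of the result separates the leaves in some piece from the rest. □

For the rest of the section, $T$ is such a layout, rooted at a row leaf, and $w=\min(3w(A),m)$.

### Guards

Let $X\subseteq J\subseteq N$. In the application, $J$ will be a set of columns of similar cost and $X$ the part of the optimal solution in $J$.

A vertex of $T$ is *key* if it belongs to $X$, or if it has three branches each containing the root or a member of $X$. An arc is *key* if its tail is key. There are at most $4|X|$ key arcs, and each has a member of $X$ on its tail side.

The *guards* of $(J,X)$ form a multiset with two kinds of members.

(G1) For each key arc $f$, include the members of $B(f,J\setminus X)$.

(G2) For each $j\in X$, let $g_j$ be the first arc on the path from $j$ to the root such that $B(g_j,J)\cap X=\varnothing$. If this arc exists, include the members of $B(g_j,J)$.

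There are at most $5w|X|$ guards, and all lie in $J\setminus X$.

For an arc $e$, let $\pi_e$ be the path from its tail to the root. An arc $f\preceq e$ is a *candidate* for $(e,J)$ in either of the following cases:

- $f$ has an end on $\pi_e$;
- $f$ lies on the path from a member of $B(g,J)$ to the root, for some arc $g$ with an end on $\pi_e$.

There are $O(w\log^2\nu)$ candidates. They do not depend on $X$, and they can be listed in time $\nu^{O(w)}L^{O(1)}$.

**Lemma 3.2.** *Let $D\subseteq N$. Let $u$ be the number of guards of $(J,X)$ which lie in $N_e$ and are not absorbed by $D$ at $e$. There is a set $\Phi$ of at most $2+3u$ arcs $f\preceq e$ such that $\bigcup_{f\in\Phi}(J\cap N_f)$ matches $X$ at $e$. If $u=0$, these arcs can be taken to be candidates for $(e,J)$.*

**Proof.** Let $\Phi_e$ consist of the key arcs which are maximal under $\preceq$ among the key arcs $f\preceq e$. The arc leaving a member of $X$ is key. So the sets $N_f$ with $f\in\Phi_e$ cover $X\cap N_e$.

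We have $|\Phi_e|\le2$. Otherwise, follow three of these arcs towards $e$, and let $v$ be the vertex where two of the paths first merge. All three branches at $v$ meet $X$. The arc leaving $v$ towards $e$ is then key, contrary to maximality.

Call a key arc $f\preceq e$ *clean* if $D$ absorbs at $e$ all its guards of type (G1). At most $u$ key arcs $f\preceq e$ are not clean. A key arc leaving a leaf has no such guards and is clean. If $f$ is clean, then (P1)–(P3) show that $D$ weakly absorbs at $e$ every column of $(J\setminus X)\cap N_f$.

Start with $\Phi=\Phi_e$. While $\Phi$ contains an arc that is not clean, replace it by $\Phi_{f'}\cup\Phi_{f''}$, where $f'$ and $f''$ are its predecessors. The tail sides of the arcs in $\Phi$ remain disjoint and continue to cover $X\cap N_e$. Each step increases $|\Phi|$ by at most 3, and an arc once removed never returns. We finish with at most $2+3u$ arcs, all clean. This proves the first assertion.

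Now let $u=0$, so that the arcs of $\Phi_e$ are clean. Suppose that $f\in\Phi_e$ is not a candidate. We show that $D$ weakly absorbs at $e$ all of $X\cap N_f$. The arc $f$ can then simply be omitted from $\Phi$.

The arc $f$ has no end on $\pi_e$. Let $g$ be the first arc on the path from $f$ to $e$ whose head is on $\pi_e$. Both $f$ and $g$ point towards the root. Moreover,

$$X\cap N_g=X\cap N_f .$$

Indeed, the path from any other member of $X\cap N_g$ would join the path from $f$ to $g$ at a key vertex, since the third branch there contains the root. This would contradict the maximality of $f$.

If $B(g,J)$ contained a member of $X$, then $f$ would lie on the path from that member to the root, and would be a candidate. Hence $B(g,J)\cap X=\varnothing$. For each $j\in X\cap N_f$, the arc $g_j$ in (G2) therefore exists, and $g_j\preceq g\preceq e$. The members of $B(g_j,J)$ are guards lying in $N_e$, so $D$ absorbs them at $e$. By (P1)–(P3), $D$ weakly absorbs $j$ at $e$. □

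### The scheme

When $u=0$, Lemma 3.2 describes a matching set by $O(\log w+\log\log\nu)$ bits. With about $\log\nu$ cost classes this is slightly too many for a polynomial list. We therefore use the lemma at two scales of cost.

**Theorem 3.1.** *Let (3.1) be feasible, with non-negative $A$ and positive costs, and let $z^*$ be its optimum. For $0<\epsilon<1$, a feasible solution of cost at most $(1+\epsilon)z^*$ can be found deterministically in time $\nu^{O(w(A)^2/\epsilon)}L^{O(1)}$.*

**Proof.** We may assume that $x=0$ is infeasible. We may also assume that $\epsilon\ge1/\nu$, since otherwise all $2^n$ vectors can be tried within the time bound.

Let $S^*$ be the support of an optimal solution, and let $c^*$ be the largest cost in $S^*$. The algorithm tries each of the at most $n$ possible values of $c^*$ and keeps the best solution found. We analyse the correct value. Put

$$\Gamma=\lceil\log_2(3\nu^2)\rceil,\qquad s=\lceil\tfrac12\log_2\Gamma\rceil .$$

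Let $C=\{j:c_j\le2^{-\Gamma}c^*\}$ and $S=S^*\cup C$. Then $S$ is feasible and $c(C)\le\epsilon z^*/3$. The *classes* are the sets

$$\{j:2^{-i}c^*<c_j\le2^{1-i}c^*\},\qquad i=1,\dots,\Gamma .$$

Combine them into $\lceil\Gamma/s\rceil$ disjoint *groups*, each the union of at most $s$ consecutive classes.

The guards of $(J,S^*\cap J)$, taken over all classes $J$, have total cost at most $10wz^*$. Taken over all groups $J$, they have total cost at most $5\cdot2^swz^*$. Apply Lemma 2.2 to these two multisets with

$$\delta_1=\frac{\epsilon}{30w},\qquad\delta_2=\frac{\epsilon}{15\cdot2^sw}$$

respectively, and let $D$ be the union of the two resulting sets. Then

$$D\cap S=\varnothing,\qquad c(S\cup D)\le(1+\epsilon)z^*. \tag{3.2}$$

For every arc $e$, at most $K_1=K(\delta_1)$ class guards and at most $K_2=K(\delta_2)$ group guards lie in $N_e$ and are not absorbed at $e$. Note that $K_1=O(w^2/\epsilon)$ and $K_2=O(2^sw^2/\epsilon)$.

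Define $\mathcal F_e$ to consist of all unions of $C\cap N_e$ with sets of the form $J\cap N_f$, chosen as follows:

(a) for each group $J$, at most two sets in which $f$ is a candidate for $(e,J)$;

(b) at most $2\min(sK_2,\Gamma)$ sets in which $J$ is a class and $f$ is a candidate for $(e,J)$;

(c) at most $5K_1$ sets in which $J$ is a class and $f\preceq e$ is arbitrary.

This family can be listed from the input and $c^*$ alone.

Some member of $\mathcal F_e$ matches $S$ at $e$. For a group with no unabsorbed group guard, Lemma 3.2 supplies sets of type (a). At most $K_2$ groups remain, and we treat their classes one by one. A class with no unabsorbed class guard needs at most two sets of type (b). A class with $u\ge1$ unabsorbed class guards needs at most $2+3u\le5u$ sets of type (c). Finally, $S$ contains all of $C$ and no column costing more than $c^*$. The union of the chosen sets with $C\cap N_e$ therefore matches $S$.

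Next we count. Let $\kappa=O(w\Gamma^2)$ bound the number of candidates. There are fewer than $4\nu$ arcs, so

$$\log|\mathcal F_e|\le2\lceil\Gamma/s\rceil\log(\kappa+1)+2\min(sK_2,\Gamma)\log(\Gamma\kappa+1)+5K_1\log(4\Gamma\nu+1).$$

The right-hand side also bounds the logarithm of the number of choices made in listing $\mathcal F_e$. We have $\log(\Gamma\kappa+1)=O(s+\log w)$, $s^22^s=O(\Gamma)$ and $\Gamma=O(\log\nu)$. Hence

$$\log|\mathcal F_e|=O\bigl(\Gamma\log(2w)+s^2K_2+K_1\log\nu\bigr)=O\bigl((w^2/\epsilon)\log\nu\bigr). \tag{3.3}$$

Form the lists (2.1), reverse all three inequalities in (2.2), and minimise the cost by the dynamic programme of Section 2. The time bound follows from (2.5) and (3.3). The reversed conditions imply $y_e\le\sum_{j\in N_e}x_ja_j^e$ by induction. So any solution produced is feasible, whichever value of $c^*$ is being tried.

For the correct value, Lemma 2.1 gives $y_e\in Y_e$ with

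$$a^e(S\cup D)-\frac{\nu_e+1}{\nu}a^e(D)\le y_e\le a^e(S\cup D)-\frac{\nu_e}{\nu}a^e(D).$$

Let $x$ be the indicator vector of $S\cup D$. The upper bound gives the reverse of (2.2a). The reverse of (2.2b) follows from $\nu_f+1,\ \nu_g+1\le\nu_e$. If $e$ enters row $i$, the lower bound reads $y_e\ge a^e(S)\ge b_i$. Thus the dynamic programme returns a solution of cost at most $c(S\cup D)$, and (3.2) completes the proof. □

Replacing each $x_j$ by $1-x_j$ turns (1.1) into a covering problem with the same matrix, in which any negative right-hand side may be replaced by zero. We can run both schemes and keep the better answer. For problem (1.1) this strengthens (1.2) to

$$z^*-\hat z\le\epsilon\min\Bigl(z^*,\ \sum_{j=1}^nc_j-z^*\Bigr)$$

within the time bound of Theorem 3.1.

Two questions remain open:

(i) Can the exponent for covering be reduced to $O(w(A)/\epsilon)$?

(ii) The constant in (1.4) is large. Can the exponent be reduced to $w(A)/(2\epsilon)+O(w(A))$, in line with the bound of [3] for fixed $m$?
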